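# Error estimates and a convergence criterion for min-max approximations of differential games with Lipschitz neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the global scheme of Bokanowski and Warin for deterministic differential games, an $L$-Lipschitz strategy is optimized against an $M$-Lipschitz adverse feedback, over $N$ Euler steps and a random initial state. We ask how $L$ and $M$ must be related. We assume compact convex control sets, Lipschitz data, a bounded and compactly supported initial density, and one velocity component that is strongly increasing in a control of the minimizer. The last condition can be enforced by adding a state coordinate. The exact min-max then exceeds the mean semi-discrete value by at most $C\sqrt{(M+N)/L}$, and falls below it by at most $C\min(\sqrt{N/M},\,M^{-1/4}\log M)$, with $C$ independent of $N$. The powers $\sqrt{M/L}$ and $1/\sqrt M$ are optimal already for $N=2$. When $L/N\to\infty$, the error tends to zero for all such games if and only if $M\to\infty$ and $L/M\to\infty$. We also show that the scheme fails on one of its original benchmarks when $M\gg L+N$, and that its local and reversed versions can fail for every $L\ge1$ and every $M$.

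**Keywords:** differential games, feedback strategies, neural networks, error estimates, piecewise expanding maps.

## 1 Introduction

The value of a zero-sum differential game is usually defined through the non-anticipative strategies of Elliott and Kalton [11], and it solves a Hamilton–Jacobi–Isaacs equation in the viscosity sense [12]. Neural networks offer two ways of computing it without a grid. One can approximate the value function by minimizing a residual, as in [5]. One can also approximate the controls and evaluate the cost along trajectories, as was done for one player in [14, 6].

Bokanowski and Warin [7] extended the second approach to games. At each time step, one network $b_k(x)$ gives the adverse control and a second network $\alpha_k(x,b)$ gives the reply. Their global scheme computes the inf-sup of the cost, averaged over the initial state. In its analysis the two networks have Lipschitz constants at most $M$ and $L$ respectively, and convergence of the mean value is stated for $L$ and $M$ large enough.

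This work asks whether the relative size of the two constants matters. Under the assumptions of Section 2, and for a fixed number of steps, we show that it decides convergence. The scheme is consistent for all games exactly when
$$1\ll M\ll L,$$
and its error is $O(M^{-1/2}+(M/L)^{1/2})$, where neither power can be improved. We also track the dependence on the number $N$ of steps. The same criterion holds as $N\to\infty$, provided that $L/N\to\infty$.

The difficulty has a classical origin. Optimal replies are discontinuous, so a continuous approximation has a thin transition layer in which it plays badly. An unrestricted adversary can aim at this layer. Fixed point arguments of this kind go back to Barabanova and Subbotin [3]; see also [15, 8]. We show that this happens in Example 3 of [7]. In particular the approximation result [7, Lemma 5.1(i)], on which the convergence proof of that paper rests, does not hold in general.

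Our main contribution is a strategy whose layer an $M$-Lipschitz adversary rarely reaches, even though the adversary knows the strategy and no noise is added. Two devices are combined. First, the layer is tilted in the $(x,b)$ space, so that every $M$-Lipschitz graph crosses it transversally. Second, a small deterministic sawtooth makes the closed loop expanding in one direction. This prevents the adversary from concentrating the law of the state.

Several ideas from elsewhere are related to ours. Using an atomless observation in place of randomization is the principle of purification [10]. The advantage of the player with the richer class appears in repeated games with automata [4] and in generative adversarial networks [1]; see also [13] for games between networks of limited capacity. Our control of the law of the state follows the Lasota–Yorke inequality [16] and the growth lemmas of hyperbolic dynamics [9]. The lower bound that is uniform in $N$ adapts the stochastic guide of Krasovskii and Kotelnikova (see Averboukh [2]). To our knowledge, neither the criterion nor the estimates were known.

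All results concern the min-max problem itself, and not the gradient methods used to solve it. As in [7], the error is measured on expectations.

The paper is organized as follows. Section 2 contains the setting and the main statements. The upper and lower bounds are proved in Sections 3 and 4, with one argument deferred to Appendix A. Section 5 gives the examples, including those for the local and reversed schemes.

**Notations.** We use the maximum norm $|\cdot|$ on every $\mathbb R^n$, and $[u]$ is the Lipschitz constant of $u$. Coordinates are written as superscripts. We set $s\vee t=\max(s,t)$ and $s^\pm=(\pm s)\vee0$. A Lipschitz map from a subset of $\mathbb R^p$ to a compact convex set $E\subset\mathbb R^n$ extends to a map $\mathbb R^p\to E$, with its constant multiplied by at most $\sqrt n$. To see this, extend each coordinate and apply the Euclidean projection $\Pi_E$.

## 2 Setting of the problem and main results

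**Preliminary definitions.** The data are a horizon $T>0$, a dynamics $f:\mathbb R^d\times A\times B\to\mathbb R^d$, costs $g,\varphi:\mathbb R^d\to\mathbb R$, and a random initial state $X$. Let $e=(1,0,\dots,0)\in\mathbb R^{n_A}$.

**(H0)** $A\subset\mathbb R^{n_A}$ and $B\subset\mathbb R^{n_B}$ are non-empty, compact and convex, and $A$ has an interior point.

**(H1)** $f$, $g$ and $\varphi$ are Lipschitz continuous.

**(H2)** $X$ has a bounded density, supported in a cube $\Omega=[-R,R]^d$.

**(H3)** There is $\kappa>0$ such that $f^1(x,a+se,b)-f^1(x,a,b)\ge\kappa s$ for all $x$, $b$, $s\ge0$ and $a$ with $a,a+se\in A$.

**Remark 2.1.** Up to the order of the coordinates, (H3) holds in Examples 2, 3 and 4 of [7]. For any game satisfying (H0)–(H2), it can be enforced by adding a state coordinate with velocity $a^1$ and an independent uniform initial value. Both networks see this coordinate, and the value is unchanged. No Isaacs condition or separability is assumed.

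**The semi-discrete problem.** Let $N\ge1$, $\tau=T/N$ and $F(x,a,b)=x+\tau f(x,a,b)$. Define
$$\mathcal Su(x)=\max_{b\in B}\min_{a\in A}u(F(x,a,b)),\qquad V_N=\varphi,\qquad V_k=g\vee\mathcal SV_{k+1}.$$
Then $V_0$ is the semi-discrete value of [7, Section 2]. For $L,M>0$, let
$$\mathcal G_L=\{\alpha:\mathbb R^d\times B\to A,\ [\alpha]\le L\},\qquad \mathcal B_M=\{\beta:\mathbb R^d\to B,\ [\beta]\le M\}.$$
A strategy $\alpha\in\mathcal G_L^N$ and a feedback $b\in\mathcal B_M^N$ generate the trajectory
$$X_0=X,\qquad X_{k+1}=F\big(X_k,\alpha_k(X_k,b_k(X_k)),b_k(X_k)\big),$$
with cost
$$J(X,\alpha,b)=\Big(\max_{0\le k<N}g(X_k)\Big)\vee\varphi(X_N).$$
We study
$$W_N(L,M)=\inf_{\alpha\in\mathcal G_L^N}\sup_{b\in\mathcal B_M^N}\mathbb E[J(X,\alpha,b)],\qquad \mathcal E_N(L,M)=W_N(L,M)-\mathbb E[V_0(X)].$$

Throughout, $C$ denotes constants that depend on the data but not on $N$, $L$ or $M$. By Gronwall's lemma, all trajectories from $\Omega$ stay in a cube $\Omega'$ independent of $N$. Replacing $f(x,a,b)$ by $f(\Pi_{\Omega'}x,a,b)$, we may assume that $f$ is bounded in the proofs of the error estimates. Since $[\mathcal Su]\le(1+\tau[f])[u]$, we have $[V_k]\le C$.

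**The global scheme.** Let $\hat{\mathcal G}_\Theta\subset\mathcal G_L$ and $\hat{\mathcal B}_\Theta\subset\mathcal B_M$ be network spaces of size $\Theta$. As in [7, Theorem 5.5], assume that they approximate every element of $\mathcal G_L$ and $\mathcal B_M$, uniformly on compact sets, as $\Theta\to\infty$. Algorithm 1 of [7] selects $\hat\alpha$ within a margin $\eta$ of the infimum over these spaces, and $\hat b$ within $\eta$ of the supremum against $\hat\alpha$. It returns $\hat V_0=J(\cdot,\hat\alpha,\hat b)$.

**Lemma 2.2.** *Assume (H0)–(H2). For fixed $N,L,M$,*
$$\limsup_{\Theta\to\infty}\big|\mathbb E[\hat V_0(X)]-W_N(L,M)\big|\le\eta .$$

*Proof.* The restrictions of $\mathcal G_L$ to $\Omega'\times B$ and of $\mathcal B_M$ to $\Omega'$ are compact for the uniform norm. The network spaces therefore converge to them in Hausdorff distance. By Gronwall's lemma, $\mathbb E[J]$ is Lipschitz in $(\alpha,b)$ on these classes. Hence the inf-sup over the network spaces tends to $W_N(L,M)$, and $\mathbb E[\hat V_0(X)]$ is within $\eta$ of it. ∎

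Thus $\mathcal E_N(L,M)$ is the error that remains for arbitrarily large, exactly optimized networks.

**Theorem 2.3 (error estimate).** *Assume (H0)–(H3). There is a constant $C$ such that, for all $N\ge1$, $L>0$ and $M\ge2$,*
$$-C\min\Big(\sqrt{\frac NM},\ \frac{\log M}{M^{1/4}}\Big)\ \le\ \mathcal E_N(L,M)\ \le\ C\sqrt{\frac{M+N}{L}} .$$
*The lower bound does not require (H3).*

**Theorem 2.4 (optimality).** *Each of the following holds for some game in dimension $2$ satisfying (H0)–(H3).*

*(i) $\mathcal E_N(L,M)\ge\frac1{23}\min(1,\sqrt{M/L})$ for all $N,L,M$.*

*(ii) $\mathcal E_2(L,M)\le-\frac1{16}M^{-1/2}$ for all $L\ge1$ and $M\ge16$.*

*(iii) $\mathcal E_N(L,M)\le-\frac18\exp(-M)$ for all $N,L,M$.*

**Theorem 2.5 (convergence criterion).** *Let $(N_j,L_j,M_j)$ be a sequence with $L_j/N_j\to\infty$. Then $\mathcal E_{N_j}(L_j,M_j)\to0$ for every game satisfying (H0)–(H3) if and only if*
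$$M_j\to\infty\quad\text{and}\quad L_j/M_j\to\infty .$$

*Proof.* The conditions are sufficient by Theorem 2.3, and necessary by Theorem 2.4(i) and (iii). ∎

For fixed $N$, the choice $M=\sqrt L$ gives an error $O(L^{-1/4})$. By Theorem 2.4(i)–(ii), for $N=2$ no choice of $M$ as a function of $L$ gives a better order for all games.

## 3 Upper bound

We first reduce the error to one-step errors.

**Lemma 3.1.** *Along any trajectory, let $\Delta_k=V_{k+1}(X_{k+1})-\mathcal SV_{k+1}(X_k)$. Then*
$$-\sum_{k<N}\Delta_k^-\le J-V_0(X)\le\sum_{k<N}\Delta_k^+ .$$

*Proof.* Let $H_k=(\max_{j<k}g(X_j))\vee V_k(X_k)$, so that $H_0=V_0(X)$ and $H_N=J$. With $G_k=\max_{j\le k}g(X_j)$, we have $H_k=G_k\vee\mathcal SV_{k+1}(X_k)$ and $H_{k+1}=G_k\vee V_{k+1}(X_{k+1})$. Hence $-\Delta_k^-\le H_{k+1}-H_k\le\Delta_k^+$. ∎

In the rest of this section (H0)–(H3) hold and $M\ge2$. Fix $\delta\in(0,\frac14]$, on which the constants will not depend, and set
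$$D=d+n_B,\qquad m=M+\frac1\tau,\qquad\lambda=\frac{\Gamma m}{\delta},\qquad\Lambda=\frac{K\tau\lambda}{\delta}.$$
The constants $K,\Gamma\ge1$ will be chosen in Lemma 3.2. Notice that
$$M\Gamma\le\lambda\delta,\qquad 1\le\Gamma\le\tau\lambda\delta,\qquad\Lambda\ge16K. \tag{1}$$

**Tilted cells.** Define a linear map $\Phi:\mathbb R^d\times\mathbb R^{n_B}\to\mathbb R^D$ by
$$\Phi^1=2\lambda x^1,\qquad\Phi^i=2\lambda x^1+\frac m\delta x^i\quad(2\le i\le d),\qquad\Phi^{d+j}=2\lambda x^1+\frac{b^j}\delta\quad(1\le j\le n_B).$$
It satisfies $[\Phi]\le3\lambda$. For $n\in\mathbb Z^D$, let $Q_n=n+[\delta,1-\delta]^D$. The sets $\Phi^{-1}(Q_n)\cap(\mathbb R^d\times B)$ are called *cells*. The complement $\Sigma$ of their union in $\mathbb R^d\times B$ is the *layer*. Two points of the same cell satisfy
$$|x-x'|\le2\delta/m\le2\tau\delta,\qquad|b-b'|\le2\delta. \tag{2}$$

Let $A$ contain the ball of center $a^\circ$ and radius $r>0$, and put $A_\delta=(1-\delta)A+\delta a^\circ$. Then $a+se\in A$ for $a\in A_\delta$ and $0\le s\le r\delta$.

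Fix $k$. In each non-empty cell choose a point $(x_n,b_n)$ and a minimizer $a_n$ of $V_{k+1}(F(x_n,\cdot,b_n))$. Give the value $(1-\delta)a_n+\delta a^\circ$ to the cube $Q_n$. Distinct cubes are at distance at least $2\delta$, so this extends to a map $q_k:\mathbb R^D\to A_\delta$ with $[q_k]\le C_0/\delta$, where $C_0$ depends only on $A$. Set $\bar\alpha_k=q_k\circ\Phi$.

**The sawtooth.** For $a\in A_\delta$ and $0\le t\le\kappa r\delta$, (H3) gives a unique $\sigma=\sigma(x,a,b,t)\in[0,r\delta]$ such that
$$f^1(x,a+\sigma e,b)=f^1(x,a,b)+t .$$
Subtracting two such identities and using (H3) again, we get
$$\kappa|\sigma-\sigma'|\le|t-t'|+2[f]\,|(x,a,b)-(x',a',b')|. \tag{3}$$
Let
$$\theta(s)=\kappa r\delta\operatorname{dist}(\nu s,\mathbb Z),\qquad\nu=\frac{\Lambda}{\kappa r\tau\delta},$$
so that $\tau\theta$ has slopes $\pm\Lambda$. Our strategy is
$$\alpha_k(x,b)=\bar\alpha_k(x,b)+\sigma\big(x,\bar\alpha_k(x,b),b,\theta(x^1)\big)\,e. \tag{4}$$

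A curve $\gamma:I\to\mathbb R^d$, defined on a compact interval, is called *admissible* if $\gamma^1(s)=s$ and $[\gamma]\le\Gamma$.

**Lemma 3.2.** *One can choose $K\ge1+D$ and $\Gamma\ge1$, depending only on the data, with the following property. Let $\gamma$ be admissible, let $\beta\in\mathcal B_M$, and set*
$$z(s)=(\gamma(s),\beta(\gamma(s))),\qquad y(s)=F\big(\gamma(s),\alpha_k(z(s)),\beta(\gamma(s))\big).$$

*(i) The difference quotients of each $\Phi^i\circ z$ lie in $[\lambda,3\lambda]$.*

*(ii) Let $I'\subset I$ be a compact interval on which $\theta$ is affine. Then $y^1$ is strictly monotone on $I'$, and the curve $y\circ(y^1|_{I'})^{-1}$ is admissible. The absolute values of the difference quotients of $y^1$ on $I'$ lie in $[(1-\epsilon)\Lambda,(1+\epsilon)\Lambda]$ with $\epsilon=\frac12$. If $z$ maps the interior of $I'$ into one cell, this holds with $\epsilon=\delta^2/2$.*

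*Proof.* (i) The function $s\mapsto\Phi^i(z(s))-2\lambda s$ has Lipschitz constant at most $m\Gamma/\delta=\lambda$.

(ii) By (1) and (i), $[z]\le\lambda\delta$ and $[\bar\alpha_k\circ z]\le3C_0\lambda/\delta$. The definition of $\sigma$ gives
$$y^1(s)=\tau\theta(s)+u(s),\qquad u(s)=s+\tau f^1\big(\gamma(s),\bar\alpha_k(z(s)),\beta(\gamma(s))\big).$$
Let $C_1=1+[f](1+3C_0)$. By (1), $[u]\le C_1\tau\lambda/\delta$. Inside a cell $\bar\alpha_k$ is constant, and the bound improves to $C_1\tau\lambda\delta$. With $K=\max(2C_1,1+D)$, these two bounds are at most $\Lambda/2$ and $\delta^2\Lambda/2$. This proves the statements on $y^1$.

By (3) and (4), $[\alpha_k\circ z]\le C\Lambda/\tau$. By (1) it follows that $[y]\le C_2\Lambda$, where $C_2$ depends only on $C_0$, $[f]$ and $\kappa$. In particular $C_2$ does not depend on $\Gamma$. The reparametrized curve is thus $2C_2$-Lipschitz, and we take $\Gamma=\max(1,2C_2)$. ∎

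With these constants fixed, (3) and (4) give
$$[\alpha_k]\le C_3\,m/\delta^2. \tag{5}$$

Fix any $b\in\mathcal B_M^N$, and consider the trajectory generated by (4) and $b$ from the point $x$ at time $k$. Let $n_k(x)$ be the number of times $j\in\{k,\dots,N-1\}$ at which $(X_j,b_j(X_j))\in\Sigma$.

Each visit to the layer may distort the law of the state by a fixed factor, which makes further visits easier. For this reason we estimate an exponential moment of $n_k$.

**Lemma 3.3.** *Let $w=48D\delta/\lambda$. There is $C_4$, depending only on the data, such that for all $0\le k\le N$ and every admissible curve $\gamma:I\to\mathbb R^d$,*
$$\int_I2^{n_k(\gamma(s))}\,ds\le(1+C_4\delta)^{N-k}\,(|I|+w).$$

*Proof.* The case $k=N$ is clear. Assume the bound at time $k+1$, and write $G=(1+C_4\delta)^{N-k-1}$. We use Lemma 3.2 with $\beta=b_k$.

Cut $I$ at the corners of $\theta$ and at the points where some $\Phi^i\circ z$ belongs to $\mathbb Z\pm\delta$. By Lemma 3.2(i), the number $p$ of resulting intervals satisfies
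$$p\le(2\nu+6D\lambda)|I|+2+2D .$$
The interior of each interval is mapped by $z$ either into one cell or into $\Sigma$.

The range of $\Phi^i\circ z$ meets at most $3\lambda|I|+2$ of the intervals $(j-\delta,j+\delta)$, $j\in\mathbb Z$. Each of them has a preimage of length at most $2\delta/\lambda$. Therefore
$$|z^{-1}(\Sigma)|\le6D\delta|I|+4D\delta/\lambda .$$

Let $I'$ be one of the $p$ intervals. The change of variable $y^1$, Lemma 3.2(ii) and the induction hypothesis give
$$\int_{I'}2^{n_{k+1}(y(s))}ds\le G\,\frac{(1+\epsilon)\Lambda|I'|+w}{(1-\epsilon)\Lambda}.$$
We have $n_k(\gamma(s))=\mathbf 1_\Sigma(z(s))+n_{k+1}(y(s))$. So $\int_{I'}2^{n_k(\gamma(s))}ds$ is at most $G((1+\delta)|I'|+2w/\Lambda)$ in a cell, and at most $G(6|I'|+4w/\Lambda)$ in the layer. Summing over the intervals,
$$\frac1G\int_I2^{n_k(\gamma(s))}ds\le\Big(1+\delta+36D\delta+\frac{8\nu w}\Lambda+\frac{24D\lambda w}\Lambda\Big)|I|+\frac{24D\delta}\lambda+\frac{8(1+D)w}\Lambda .$$

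Each of the last two terms is at most $w/2$, because $\Lambda\ge16(1+D)$. By (1),
$$\frac{\nu w}\Lambda=\frac{48D}{\kappa r\tau\lambda}\le\frac{48D}{\kappa r}\,\delta,\qquad\frac{\lambda w}\Lambda\le3\delta .$$
The induction closes with $C_4=1+108D+384D/(\kappa r)$. ∎

*Proof of the upper bound in Theorem 2.3.* Let $X'$ be uniform on $\Omega$. Segments parallel to the first axis are admissible. Lemma 3.3, Fubini's theorem and Jensen's inequality give
$$\mathbb E[n_0(X')]\le\log_2\mathbb E\big[2^{n_0(X')}\big]\le N\log_2(1+C_4\delta)+\log_2\Big(1+\frac w{2R}\Big)\le CN\delta .$$
Since $n_0\ge0$, (H2) yields $\mathbb E[n_0(X)]\le CN\delta$.

Next,
$$\Delta_k\le V_{k+1}(X_{k+1})-\min_{a\in A}V_{k+1}\big(F(X_k,a,b_k(X_k))\big).$$
The right-hand side is at most $C\tau$, whatever strategy is used. Suppose that $(X_k,b_k(X_k))$ lies in the cell of index $n$. Then the control played is within $C\delta$ of $a_n$, and (2) improves the bound to $C\tau\delta$. By Lemma 3.1, uniformly in $b\in\mathcal B_M^N$,
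$$\mathbb E\big[(J(X,\alpha,b)-V_0(X))^+\big]\le CN\tau\delta+C\tau\,\mathbb E[n_0(X)]\le C\delta .$$

Take $\delta=\sqrt{C_3m/L}$ and recall that $m=M+N/T$. If $\delta\le\frac14$, then $\alpha\in\mathcal G_L^N$ by (5), and the bound follows. If $\delta>\frac14$, any constant strategy gives $J-V_0(X)\le CN\tau\le C\delta$. ∎

## 4 Lower bound

The adversary is chosen after the strategy, so it can place its own layer where the state is unlikely to be. The next lemma does this by the standard device of shifting a grid.

**Lemma 4.1.** *Let $\mu$ be a probability measure on $\mathbb R^d$, let $\rho>0$, and let $\mathcal R:\mathbb R^d\times B\to\mathbb R$ be continuous. Assume that $|\mathcal R(x,b)-\mathcal R(x,b')|\le\omega_0$ for all $x,b,b'$, and that $|\mathcal R(x,b)-\mathcal R(x',b)|\le\omega_1$ whenever $|x-x'|\le\rho$. Then there is $\beta\in\mathcal B_M$ such that*
$$\int\Big(\max_{b\in B}\mathcal R(x,b)-\mathcal R(x,\beta(x))\Big)\,d\mu(x)\le2\omega_1+\frac{C\omega_0}{M\rho}.$$

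*Proof.* Let $h=\sqrt{n_B}\operatorname{diam}(B)/M$. If $h=0$ or $h\ge\rho$, a constant $\beta$ suffices. Otherwise consider the cubes $u+\rho n+[0,\rho-h]^d$, $n\in\mathbb Z^d$. For $u$ uniform on $[0,\rho]^d$, a given point lies outside these cubes with probability at most $dh/\rho$. Fix $u$ such that the uncovered set has $\mu$-measure at most $dh/\rho$.

On each cube, let $\beta$ be constant and maximize $\mathcal R$ at the center. The cubes are at distance at least $h$ from each other, so $\beta$ extends to an element of $\mathcal B_M$. The integrand is at most $2\omega_1$ on the cubes and at most $\omega_0$ elsewhere. ∎

*Proof of the lower bound in Theorem 2.3.* Fix $\alpha\in\mathcal G_L^N$. The law of $X_k$ depends only on $b_0,\dots,b_{k-1}$. We can therefore choose the $b_k$ successively, by applying Lemma 4.1 to this law and to
$$\mathcal R(x,b)=\min_{a\in A}V_{k+1}(F(x,a,b)).$$
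Here $\omega_0=C\tau$ and $\omega_1=C\rho$. With $\rho=\sqrt{\tau/M}$, we obtain $\mathbb E[\Delta_k^-]\le C\sqrt{\tau/M}$. Lemma 3.1 then gives
$$\mathcal E_N(L,M)\ge-C\sqrt{N/M}. \tag{6}$$
The bound that does not depend on $N$ is proved in Appendix A. ∎

## 5 Examples

Examples 1–3 prove Theorem 2.4. In dimension $2$ we write $x=(y,z)$. Unless stated otherwise, $A=B=[-1,1]$. We will use the function
$$\ell(a,b)=1+|b|-|a-b|,$$
which satisfies, on $[-1,1]^2$,
$$\ell(a,b)\ge1-|a|,\qquad\min_a\ell(a,b)=0,\qquad\ell(a,b)\ge|b|\ \text{ if }ab\ge0. \tag{7}$$
We also fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-4]$ and to $1$ on $[-3,\infty)$.

**Example 1 (the ratio $M/L$).** Let $T=1$, $f=(a+b,\ell(a,b))$, $\varphi=z$ and $g=-1$. Let $X$ be uniform on $[-1,1]^2$. By (7), $V_0=z$ on this square, and $J-V_0(X)$ is the average of the $N$ values of $\ell$ along the play.

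Put $\sigma=\min(1,M/(2L))$. We claim that for every probability measure $\mu$ and every $\alpha\in\mathcal G_L$, some $\beta\in\mathcal B_M$ satisfies
$$\int\ell\big(\alpha(x,\beta(x)),\beta(x)\big)\,d\mu(x)\ge\sqrt\sigma/16. \tag{8}$$
Applying this successively to the laws of $X_0,\dots,X_{N-1}$ proves Theorem 2.4(i), since $16\sqrt2<23$.

Partition the plane into squares of side $h=1/(2L)$. One of the four parity classes of squares has mass at least $\frac14$, and we keep only this class. Its squares are at distance at least $h$ from each other.

Let $n=\lfloor\sigma^{-1/2}\rfloor$, and split $[-n\sigma,n\sigma]\subset B$ into $2n$ closed intervals $I_j$ of length $\sigma$. For a square $Q$ with center $x_Q$, set $\ell_Q(b)=\inf_{x\in Q}\ell(\alpha(x,b),b)\ge0$. On $Q$ we have $|\alpha(x,b)-\alpha(x_Q,b)|\le\frac14$. There are two cases.

- If $|\alpha(x_Q,b)|\le\frac14$ for some $b\in[-n\sigma,n\sigma]$, then $\ell_Q(b)\ge\frac12$ by (7).
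- Otherwise $\alpha$ has constant sign on $Q\times[-n\sigma,n\sigma]$. By (7), the maxima of $\ell_Q$ on the $n$ intervals of that sign are at least $\sigma,2\sigma,\dots,n\sigma$.

In both cases
$$\frac1{2n}\sum_j\max_{I_j}\ell_Q\ge\min\Big(\frac1{4n},\frac{(n+1)\sigma}4\Big)\ge\frac{\sqrt\sigma}4 .$$
Hence there is one index $j$ with $\sum_Q\mu(Q)\max_{I_j}\ell_Q\ge\sqrt\sigma/16$. On each square $Q$, let $\beta$ be a maximizer of $\ell_Q$ over $I_j$. This function has Lipschitz constant at most $\sigma/h\le M$. It extends to an element of $\mathcal B_M$, and (8) follows because $\ell\ge0$.

**Example 2 (the power of $M$, and the other two schemes).** Let $T=N=2$ and $A=[-2,2]^2$. Let $X$ be uniform on $[-1,1]\times[-6,-4]$, and take
$$f(x,(a,a'),b)=\big(a,\ (1-\chi(z))(a'+5)+\chi(z)b\big),\qquad\varphi=\min(|z|,1),\qquad g=0 .$$
After one step $z\in[-3,3]$, where $V_1=1$. Thus $V_0(X)=1$.

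Let $M\ge16$ and $\rho=M^{-1/2}$. Consider the $1$-Lipschitz strategy
$$\alpha_0=\Pi_A\big(-y,-(1-\rho)(z+5)\big),\qquad\alpha_1=0 .$$
Then $X_1=(0,\zeta)$ with $\zeta$ uniform on $[-\rho,\rho]$, and $J=\min(1,|\zeta+\beta(\zeta)|)$ with $\beta=b_1(0,\cdot)$.

If $\beta$ does not vanish on $[-\rho,\rho]$, then $J\le1-|\zeta|$ whenever $\zeta$ and $\beta$ have opposite signs. So $\mathbb E[J]\le1-\rho/4$.

If $\beta(s)=0$ for some $s\in[-\rho,\rho]$, then $J\le\frac12$ when $|\zeta-s|\le1/(4M)$. This event has probability at least $1/(8M\rho)=\rho/8$, so $\mathbb E[J]\le1-\rho/16$. This proves Theorem 2.4(ii).

Two other schemes are tested in [7]. The reversed scheme exchanges the infimum and the supremum. The local scheme (Algorithm 2) goes backward in time. At step $k$ it solves the one-step inf-sup problem for the cost $g\vee\hat V_{k+1}(F)$, and it defines $\hat V_k$ as this cost under the pair $(\hat\alpha_k,\hat b_k)$ that it found. Its convergence is left open in [7]. For these two schemes, no relation between large $L$ and $M$ ensures convergence at fixed $N$.

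**Proposition 5.1.** *In Example 2, where $V_0(X)=1$, let $L\ge1$ and $M>0$. Then*
$$\sup_{b\in\mathcal B_M^2}\inf_{\alpha\in\mathcal G_L^2}\mathbb E[J(X,\alpha,b)]=0 .$$
*Moreover, every run of the local scheme over $\mathcal G_L$ and $\mathcal B_M$, with sample $X$ and margin $\eta$ at step $0$, gives $\mathbb E[\hat V_0(X)]\le\eta$.*

*Proof.* For any $b_1\in\mathcal B_M$, the function $z\mapsto z+b_1(0,z)$ has a zero $s\in[-1,1]$. The $1$-Lipschitz map $\alpha_0=\Pi_A(-y,s-z-5)$ sends $X$ to $(0,s)$, whatever $b_0$ is. Then $J=0$, which proves the first claim.

In the local scheme, $\hat V_1(y,z)=\min(1,|z+\hat b_1(y,z)|)$ for $z\ge-3$. The same choice of $\alpha_0$, made for $\hat b_1$, shows that the inf-sup at step $0$ is zero. ∎

**Example 3 (bounded $M$).** Let $T=1$, $f=(a,b)$, $\varphi=|z|$ and $g=0$. Let $X$ be uniform on $[-1,1]^2$. Then $V_0=|z|+1$, and $J\le V_0(X)$ for all controls.

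Take $\alpha=0$ and any $b\in\mathcal B_M^N$. For fixed $y$, the final second coordinate is an $\exp(M)$-Lipschitz function of $z$. It is non-positive at $z=-1$ and non-negative at $z=1$, so it vanishes in between. Hence $J\le\frac12\le V_0(X)-\frac12$ with probability at least $\frac14\exp(-M)$. This proves Theorem 2.4(iii).

**Example 4 (a benchmark of Bokanowski and Warin).** We take the inf-sup problem of [7, Section 6, Example 3]:
$$f=\big(2(1-|a-b|),\,a+b\big),\qquad\varphi=\min\big(\tfrac12,\max(-\tfrac12,|x|-1)\big).$$
Here $T=0.4$, $X$ is uniform on $[-3,3]^2$, and there is no obstacle ($g=-1$). Assumption (H3) holds for the second coordinate, so the global scheme is consistent when $M\to\infty$ and $L/(M+N)\to\infty$. In the opposite regime it is not.

**Proposition 5.2.** *For this game and all $N,L,M$,*
$$\mathcal E_N(L,M)\ge\frac1{200}-C\sqrt{\frac{L+N}M}.$$

*Proof.* Let $\psi_k(x)=\min(\frac12,\,y-1+2(T-k\tau))$ and $\Psi_k=V_k\vee\psi_k$. These functions are $1$-Lipschitz, and $\Psi_N=\varphi$. Fix $\alpha\in\mathcal G_L^N$ and put
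$$\mathcal R_k(x,b)=\Psi_{k+1}\big(F(x,\alpha_k(x,b),b)\big).$$
An optimal $b$ gives $\mathcal R_k(x,b)\ge V_k(x)$. A fixed point $b$ of the continuous map $\alpha_k(x,\cdot):[-1,1]\to[-1,1]$ gives $\mathcal R_k(x,b)\ge\psi_k(x)$. Therefore $\max_b\mathcal R_k(x,b)\ge\Psi_k(x)$.

Apply Lemma 4.1 successively to the laws of the $X_k$, with $\omega_0=4\tau$ and $\omega_1=(1+2\tau L)\rho$, and optimize in $\rho$. This gives $b\in\mathcal B_M^N$ with
$$\mathbb E[J]\ge\mathbb E[\Psi_0(X)]-CN\sqrt{\tau(1+2\tau L)/M}\ge\mathbb E[\Psi_0(X)]-C\sqrt{(L+N)/M}.$$

The rectangle $[0.7,1]\times[-0.6,0.6]$ has probability $\frac1{100}$, and $\psi_0=\frac12$ on it. Starting from this rectangle, reply $a=-1$ if $b\ge0$ and $a=1$ otherwise. The velocity then lies in $[-2,0]\times[-1,1]$, so $|X_N|\le1$. Hence $V_0\le0$ on the rectangle, and $\mathbb E[\Psi_0(X)]\ge\mathbb E[V_0(X)]+\frac1{200}$. ∎

Letting $M\to\infty$, we see that every Lipschitz strategy loses at least $\frac1{200}$ against measurable feedbacks, for every $N$. This contradicts [7, Lemma 5.1(i)]. The mollification used there converges for almost every $(x,b)$, but the graph of an adverse feedback is a null set.

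**Example 5 (assumption (H3) cannot be dropped).** Let $d=1$ and $T=N=2$. Let $X$ be uniform on $[-6,-4]$, and take
$$f=(1-\chi(x))(b+5)+3\chi(x)\ell(a,b),\qquad\varphi=(x-2)^+,\qquad g=0 .$$
Assumptions (H0)–(H2) hold. Since $X_1\in[-2,2]$, (7) gives $V_0(X)=0$.

The feedback $b_0=\Pi_B(-x-5)$ makes $X_1=0$. Let $b_1$ be constant and equal to a fixed point of $\alpha_1(0,\cdot)$. Then $X_2\ge3$. Thus $\mathcal E_2(L,M)\ge1$ for every $L$ and every $M\ge1$. By Remark 2.1 and Theorem 2.3, one additional coordinate restores convergence in the regime $1\ll M\ll L$.

**Remark 5.3.** The convergence of expectations cannot be upgraded to $L^1$ convergence of every output $\hat V_0$. Take $T=N=1$, $B=[0,1]$, $f=(a,ab)$, $\varphi=z$, $g=-2$, and $X$ uniform on $[-1,1]^2$. Then $V_0=z$ on this square, and $b=0$ guarantees this value. For $\hat\alpha=\sin(Ly)$, integration by parts gives
$$\big|\mathbb E[J-V_0(X)]\big|\le(1+M)/L\qquad\text{for all }b\in\mathcal B_M .$$
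So $\hat\alpha$ and $\hat b=1$ solve the inf-sup problem with margin $2(1+M)/L$. Yet $\hat V_0-V_0=\sin(Ly)$.

**Conclusion.** Under (H0)–(H3) and for $L\gg N$, the global scheme recovers the mean value of every game exactly when $1\ll M\ll L$. We do not know whether the dependence on $N$ in Theorem 2.3, or the exponent $\frac14$, is optimal. Networks with unconstrained weights and the behavior of gradient descent-ascent remain to be studied.

## Appendix A. A lower bound independent of $N$

We prove that $\mathcal E_N(L,M)\ge-C\varepsilon\log M$, where $\varepsilon=M^{-1/4}$ and $M\ge2$. If $\tau>\varepsilon$, then $\sqrt{N/M}\le\sqrt T\,\varepsilon^{3/2}$ and (6) suffices. We therefore assume $\tau\le\varepsilon$.

The adversary will use a feedback designed for a noisy game, and translate it along a simulated path of the noise.

**Step 1: the noisy game.** Let $\xi_0,\dots,\xi_{N-1}$ be centered Gaussian vectors with covariance $\varepsilon^2\tau\,\mathrm{Id}$, independent of each other and of $X$. Put
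$$Z_k=\sum_{j<k}\xi_j,\qquad Z^*=\max_{k\le N}|Z_k|,\qquad Pu=\mathbb E[u(\cdot+\xi_0)].$$
Doob's inequality gives $\mathbb E[Z^*]\le C\varepsilon$. Let $\mathcal F_k$ be generated by $X,\xi_0,\dots,\xi_{k-1}$.

Let $g_\varepsilon$ and $\varphi_\varepsilon$ be mollifications of $g$ and $g\vee\varphi$ by the same non-negative kernel at scale $\varepsilon$. Then $g_\varepsilon\le\varphi_\varepsilon$, and their Hessians are bounded by $C/\varepsilon$. Define
$$U_N=\varphi_\varepsilon,\qquad u_k=PU_{k+1},\qquad U_k=g_\varepsilon\vee\mathcal Su_k .$$
These functions are $C$-Lipschitz.

Consider any trajectory $X_{k+1}=F(X_k,a_k,b_k)$ with $\mathcal F_k$-measurable controls, and put $Y_k=X_k+Z_k$. Then $Y_{k+1}$ differs from $F(Y_k,a_k,b_k)+\xi_k$ by at most $\tau[f]|Z_k|$. Hence
$$\big|\mathbb E[U_{k+1}(Y_{k+1})\mid\mathcal F_k]-u_k(F(Y_k,a_k,b_k))\big|\le C\tau|Z_k|. \tag{9}$$

**Step 2: comparison with $V_0$.** Using measurable selections, let $b_k$ attain the maximum in $\mathcal SV_{k+1}(X_k)$, and let $a_k$ minimize $u_k(F(Y_k,\cdot,b_k))$. Let $k^*$ be the first $k<N$ with $V_k(X_k)=g(X_k)$, and $k^*=N$ if there is none.

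The sequence $V_k(X_k)$ is non-decreasing up to time $k^*$. At that time it equals $g(X_{k^*})$, or $\varphi(X_N)$ if $k^*=N$. It follows that
$$V_0(X)\le U_{k^*}(Y_{k^*})+C(\varepsilon+Z^*).$$
By (9) and the choice of $a_k$,
$$\mathbb E[U_{k+1}(Y_{k+1})\mid\mathcal F_k]\le U_k(Y_k)+C\tau|Z_k| .$$
Optional stopping now gives
$$\mathbb E[V_0(X)]\le\mathbb E[U_0(X)]+C\varepsilon. \tag{10}$$

**Step 3: regularity.** We have $|\mathcal Su_k-u_k|\le C\tau$ and $u_k\ge Pg_\varepsilon\ge g_\varepsilon-C\varepsilon\tau$. Thus $U_k=u_k+\tau h_k$ with $|h_k|\le C$, and
$$u_k=P^{N-k}\varphi_\varepsilon+\tau\sum_{j=1}^{N-1-k}P^jh_{k+j}.$$
Differentiating the Gaussian kernel gives, for bounded $h$,
$$|\nabla P^jh|\le\frac{C\|h\|_\infty}{\varepsilon\sqrt{j\tau}},\qquad|\nabla^2P^jh|\le\frac{C\|h\|_\infty}{\varepsilon^2j\tau}.$$
For $|x-x'|\le(1+T[f])\varepsilon^3$, we deduce
$$|\nabla u_k(x)-\nabla u_k(x')|\le C\varepsilon^2+C\int_0^T\min\Big(\frac1{\varepsilon\sqrt t},\frac\varepsilon t\Big)dt\le C\varepsilon\log M. \tag{11}$$
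The last inequality follows by splitting the integral at $t=\varepsilon^4$. Now set, with $f=f(x,a,b)$,
$$\mathcal R_k(x,b)=\min_{a\in A}u_k(F(x,a,b))-u_k(x)=\tau\min_{a\in A}\int_0^1\nabla u_k(x+s\tau f)\cdot f\,ds .$$
By (11), $\mathcal R_k$ satisfies the assumptions of Lemma 4.1 with
$$\rho=\varepsilon^3,\qquad\omega_0=C\tau,\qquad\omega_1=C\tau\varepsilon\log M .$$

**Step 4: the adversary.** Fix $\alpha\in\mathcal G_L^N$. Play $b_k=\beta_k(Y_k)$ and $a_k=\alpha_k(X_k,b_k)$, where the $\beta_k\in\mathcal B_M$ are chosen successively by Lemma 4.1, for $\mathcal R_k$ and the law of $Y_k$. Since $M\rho=1/\varepsilon$, the loss
$$r_k=\max_{b\in B}\mathcal R_k(Y_k,b)-\mathcal R_k(Y_k,b_k)\ge0$$
satisfies $\mathbb E[r_k]\le C\tau\varepsilon\log M$.

Let $H_k=(\max_{j<k}g_\varepsilon(Y_j))\vee U_k(Y_k)$ and $G_k=\max_{j\le k}g_\varepsilon(Y_j)$. Then $H_k=G_k\vee\mathcal Su_k(Y_k)$ for $k<N$. By Jensen's inequality and (9),
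$$\mathbb E[H_{k+1}\mid\mathcal F_k]\ge G_k\vee\mathbb E[U_{k+1}(Y_{k+1})\mid\mathcal F_k]\ge H_k-r_k-C\tau|Z_k| .$$
Because $g(X_N)\le g(X_{N-1})+C\tau$, we also have $H_N\le J+C(\varepsilon+\tau+Z^*)$. Summing over $k$ and using (10),
$$\mathbb E[J]\ge\mathbb E[V_0(X)]-C\varepsilon\log M .$$

For each fixed value of $(\xi_k)$, the feedbacks $x\mapsto\beta_k(x+Z_k)$ belong to $\mathcal B_M$. Since the noise is independent of $X$, the left-hand side is at most $\sup_{b\in\mathcal B_M^N}\mathbb E[J(X,\alpha,b)]$. Taking the infimum over $\alpha$ completes the proof of Theorem 2.3. ∎

## References

[1] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *Proc. ICML*, 2017.

[2] Y. Averboukh. Approximate solutions of continuous-time stochastic games. arXiv:1602.04785, 2016.

[3] N. N. Barabanova and A. I. Subbotin. On continuous evasion strategies in game problems on the encounter of motions. *Prikl. Mat. Mekh.*, 34, 1970.

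[4] E. Ben-Porath. Repeated games with finite automata. *J. Econom. Theory*, 59, 1993.

[5] O. Bokanowski, C. Esteve-Yagüe, and R. Tsai. Solving Hamilton–Jacobi equations by residual minimization of monotone finite-difference discretizations. arXiv:2601.21764, 2026.

[6] O. Bokanowski, A. Prost, and X. Warin. Neural networks for first order HJB equations and application to front propagation with obstacle terms. *Partial Differ. Equ. Appl.*, 4, 2023.

[7] O. Bokanowski and X. Warin. Representation results and error estimates for differential games with applications using neural networks. arXiv:2402.02792, version of September 2024.

[8] S. A. Brykalov. Continuous feedback in some differential games. IIASA Interim Report IR-01-042, 2001.

[9] N. Chernov and R. Markarian. *Chaotic Billiards*. Amer. Math. Soc., 2006.

[10] A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 22, 1951.

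[11] R. J. Elliott and N. J. Kalton. The existence of value in differential games. *Mem. Amer. Math. Soc.*, 126, 1972.

[12] L. C. Evans and P. E. Souganidis. Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations. *Indiana Univ. Math. J.*, 33, 1984.

[13] G. Gidel, D. Balduzzi, W. M. Czarnecki, M. Garnelo, and Y. Bachrach. A limited-capacity minimax theorem for non-convex games. arXiv:2002.05820, 2020.

[14] C. Huré, H. Pham, A. Bachouch, and N. Langrené. Deep neural networks algorithms for stochastic control problems on finite horizon: convergence analysis. *SIAM J. Numer. Anal.*, 59, 2021.

[15] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[16] A. Lasota and J. A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.*, 186, 1973.
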